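# When Generalized Belief Propagation Lower Bounds the Partition Function: A Characterization of Region Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bethe approximation never exceeds the partition function of a binary log-supermodular model. Chan *et al.* conjectured the same for generalized belief propagation (GBP) on region graphs that satisfy the convexity condition of Pakzad and Anantharam. We prove this conjecture, and we determine all cluster-variation region graphs, viewed as partially ordered sets, that guarantee the bound. They are exactly those whose entropy splits into conditional Bethe entropies, and they can be recognized in polynomial time. For every other one, some ferromagnetic Ising model has a GBP fixed point that overestimates the partition function. On the square grid this happens for every two-dimensional sliding window larger than 2×2.**

## I. Introduction

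An estimate of a partition function $Z$ is much more useful when the sign of its error is known. The main result of this kind concerns the Bethe approximation $Z_{\rm B}$. Settling a conjecture of Sudderth *et al.* [3], Ruozzi [4] showed that $Z\ge Z_{\rm B}$ for all binary log-supermodular models. His proof uses Vontobel's graph-cover formula [5]. Later work treated clamped variables [6] and further classes of factors [7].

GBP [2] replaces $Z_{\rm B}$ by an estimate $Z_{\mathcal R}$ built from a region graph $\mathcal R$. It is often far more accurate, for example for the capacities of 2D constraints [8], but little has been published on the sign of its error. Chan *et al.* [1] obtained lower bounds for homogeneous Ising models with 2×2 regions, on grids of size at most 5×5 and on strips of width 3. Single-cycle corrections for ferromagnets are discussed in [11]. Chan *et al.* close with the conjecture that the bound holds for all log-supermodular models whenever $\mathcal R$ satisfies the convexity condition of [9, Theorem 3].

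That condition involves only the inclusion order of the regions, which we call the *shape* of $\mathcal R$. It cannot be necessary, since most Bethe region graphs violate it. The question behind the conjecture is therefore which shapes guarantee the bound. Our main result (see Section III) is that

$$Z\ge Z_{\mathcal R}\ \text{ for all log-supermodular models of a given shape}\iff H_{\mathcal R}\text{ is a sum of conditional Bethe entropies},$$

where $H_{\mathcal R}$ is the region-based entropy. This contains both Ruozzi's theorem and the conjecture. The proof has two parts.

- For sufficiency, the difficulty is that the terms may be conditioned on one another cyclically. We write the model as a product of monotone conditional laws. The sum of this product is the expected number of fixed points of a random monotone map, and so is at least one.
- For necessity, we place two chains of spins in the region graph. The entropy that GBP charges for correlating them is governed by the Euler characteristic of a planar diagram. When no decomposition exists, the chains can be routed so that the diagram has a hole, and GBP then charges too little.

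Section II fixes notation, Section III states the results, Section IV proves them, and Section V discusses their scope.

## II. Region Graphs and GBP

A model is a product $f=\prod_a f_a$ of nonnegative functions of binary variables, with $Z=\sum_x f(x)>0$. It is *log-supermodular* if every factor satisfies
$$f_a(x)f_a(x')\le f_a(x\wedge x')f_a(x\vee x').$$
A real function is *supermodular* if its exponential satisfies this inequality. A *ferromagnetic Ising model* has variables $\pm1$ and factors proportional to $e^{Jx_ix_j}$, where $J\ge0$ may depend on the pair.

As in [1], region graphs come from the cluster variation method. Thus $\mathcal R$ is a finite family of nonempty sets of variables that covers all variables and is closed under nonempty intersections. A collection of variables or regions is *local* if one region contains all of it. The arguments of each factor must be local. For a local pair of regions, $a\vee b$ is the smallest region containing both. The counting numbers $c_R=1-\sum_{R'\supsetneq R}c_{R'}$ satisfy

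$$\sum_{R\supseteq I}c_R=1\quad\text{for every nonempty local set } I. \tag{1}$$

*Definition 1 (Region-based approximation):* Beliefs $b=\{b_R\}$ are distributions on the regions that agree under marginalization. Put
$$H_{\mathcal R}(b)=\sum_R c_RH(b_R),\qquad -F_{\mathcal R}(b)=\sum_a \mathbb E_b\log f_a+H_{\mathcal R}(b),$$
and $\log Z_{\mathcal R}=\max_b(-F_{\mathcal R}(b))$. Following [2], we identify GBP fixed points with strictly positive stationary points of $F_{\mathcal R}$. At such a point, $Z_{\mathcal R,\rm GBP}=e^{-F_{\mathcal R}(b)}\le Z_{\mathcal R}$. □

In $\pm1$ notation, the moments $\mathbb E_b\prod_{i\in I}x_i$ of nonempty local sets are coordinates on the beliefs. Differentiating in these coordinates shows that positive beliefs are a fixed point exactly when

$$\textstyle\sum_R c_R\log b_R-\log f\ \text{ is constant.} \tag{2}$$

*Definition 2 (Shape):* Two region graphs have the same *shape* if they are isomorphic under inclusion. □

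The shape determines the counting numbers. It does not change if a new variable is added to a region $r$ and to all regions containing $r$.

## III. Characterization of the Lower Bound

*Definition 3 (Skeleton):* Build a graph $G$ on the regions by inserting them one at a time, each after all regions that strictly contain it. When $r$ is inserted, consider the subgraph induced by the regions strictly containing $r$. Join $r$ to one node of each of its components *that is a tree*. Any graph obtained in this way is a *skeleton* of $\mathcal R$. □

Let $G_r$ be the subgraph induced by the regions containing $r$, including $r$ itself. By construction, the component $T_r$ of $r$ in $G_r$ is a tree, and every other component of $G_r$ has a cycle. The skeleton is a variant of the minimal graphs of [9].

*Definition 4 (Bethe decomposition):* A *Bethe term* consists of a set $S$, which is a region or empty, and a connected graph. The nodes $v$ and edges $e$ of the graph are labeled by regions $R_v,R_e\supseteq S$, and each edge label is contained in the labels of both endpoints. The entropy of the term is
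$$h(b)=\sum_v H_b(R_v\mid S)-\sum_e H_b(R_e\mid S).$$
The term *owns* a region $r$ if $r\not\subseteq S$ and some label contains $r$. A *Bethe decomposition* is a finite family of terms such that each region $r$ is owned by exactly one term, in which the nodes and edges whose labels contain $r$ form a tree. □

For $S=\emptyset$, these are the junction graphs of [16]. Every Bethe decomposition satisfies

$$H_{\mathcal R}=\textstyle\sum_\alpha h_\alpha. \tag{3}$$

Indeed, expand the right side in the entropies $H(b_R)$ and add the coefficients of all $R\supseteq r$. The owner of $r$ contributes 1 and every other term contributes 0. These equations determine the counting numbers.

**Theorem 1:** Let $\mathcal R$ be a region graph and $G$ any skeleton of it. The following are equivalent.

(a) $Z\ge Z_{\mathcal R'}$ for every $\mathcal R'$ of the same shape as $\mathcal R$ and every log-supermodular model on $\mathcal R'$.

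(b) $Z\ge Z_{\mathcal R',\rm GBP}$ for every such $\mathcal R'$, at every fixed point of every ferromagnetic Ising model on $\mathcal R'$.

(c) For every region $r$, each component of $G_r$ that has a cycle contains all cycles of the component of $G$ in which it lies.

(d) $\mathcal R$ has a Bethe decomposition.

Condition (c) can be checked in time polynomial in the number of regions.

The conditioning in (d) may be cyclic. For example, take $n\ge3$ disjoint connected graphs $\Gamma_i$, $i\in\mathbb Z/n$, of minimum degree at least 2, and a vertex $z_{i+1}$ in each $\Gamma_i$. Let the large regions be $\{z_i\}\cup e$ for the edges $e$ of $\Gamma_i$. Then $H_{\mathcal R}$ is the sum of the Bethe entropies of $\Gamma_i$ given $z_i$, so the bound holds.

The next result is the conjecture of [1]. Its hypothesis is the condition of [9, Theorem 3]; see also [10].

**Theorem 2:** Suppose that $\sum_{R\in\mathcal U}c_R\ge0$ for every upward closed family $\mathcal U\subseteq\mathcal R$. Then $Z\ge Z_{\mathcal R}$ for every log-supermodular model.

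For the usual sliding windows, the bound fails without adding any variables.

**Theorem 3:** Let $k\ge3$ and $l\ge2$. Let $\mathcal R$ be generated by all $k\times l$ windows of a grid of size at least $(k+1)\times(l+2)$. Some ferromagnetic Ising model, with each coupled pair inside a window, has a fixed point with $Z_{\mathcal R,\rm GBP}>Z$. On large $n\times n$ grids the ratio can exceed $e^{\gamma n^2}$, where $\gamma=\gamma(k,l)>0$.

## IV. Proofs of Theorems 1–3

### A. Tools

We use three published facts.

- Marginals of log-supermodular functions are log-supermodular. This follows from the four functions theorem [14].
- For a factor graph with finite alphabets and nonnegative factors, $Z_{\rm B}=\limsup_M\langle Z(\tilde{\mathcal G})\rangle^{1/M}$, where the average is over its $M$-covers [5].
- Every $M$-cover of a binary factor graph with nonnegative log-supermodular factors satisfies $Z(\tilde{\mathcal G})\le Z^M$ [4].

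**Lemma 4:** Let $V_1,\dots,V_n$ partition $V$, and let $\psi_1,\dots,\psi_n$ be positive log-supermodular functions on $\{0,1\}^V$. Let $k_i(x)$ be the conditional probability of $x_{V_i}$ given $x_{V\setminus V_i}$ under the weights $\psi_i$. Then $\sum_x\prod_i k_i(x)\ge1$.

*Proof:* Attach an independent uniform number in $[0,1]$ to each variable. Given $x$, sample $\Phi(x)_{V_i}$ from $k_i(\cdot\mid x_{V\setminus V_i})$ one bit at a time. Set a bit to 1 when its number is below its conditional probability of being 1. Marginals of $\psi_i$ are log-supermodular, so this probability is nondecreasing in $x_{V\setminus V_i}$ and in the bits already sampled. Hence $\Phi$ is monotone, as in the couplings of [15]. By Tarski's theorem [13] it has a fixed point. Since $\Pr[\Phi(x)=x]=\prod_ik_i(x)$, the sum is the expected number of fixed points. ∎

A *string* is a sequence of distinct variables in which any two consecutive ones are local and no three consecutive ones are. Let $(x_0,\dots,x_n)$ and $(y_0,\dots,y_{n'})$ be disjoint strings. Each vertex, edge or unit square of the grid on $[0,n]\times[0,n']$ specifies one or two variables of each string. The *contact diagram* $X$ is the union of the closed cells whose variables are local. It resembles the free-space diagram of [17]. We say that $X$ *has a hole* if some closed curve in $X$ has nonzero winding number about a point outside $X$.

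**Lemma 5:** If $X$ has a hole, then some ferromagnetic Ising model on the variables of the two strings has a fixed point with $Z_{\mathcal R,\rm GBP}>Z$.

*Proof:* All other variables are kept independent and uniform. By (1) they contribute equally to both sides, so we ignore them. Let $N$ be the number of variables in the strings. For $0\le\rho<1$ put
$$f_\rho=\prod_j(1+\rho x_jx_{j+1})\prod_k(1+\rho y_ky_{k+1}).$$
A region meets each string in maximal stretches of one or two consecutive variables. Let $b^\rho_R$ be proportional to the product of the factors lying in $R$. Under it the stretches are independent, with uniform single-spin marginals. These beliefs are consistent, and (1) gives $\prod_R(b_R^\rho)^{c_R}=2^{-N}f_\rho$. So $b^\rho$ is a fixed point with $Z_{\mathcal R,\rm GBP}=2^N=Z$.

Consider the map $\Theta(b)=\sum_Rc_R\log b_R$, taken modulo constants. In moment and monomial coordinates its derivative at $b^0$ is the identity, by (1). Its Jacobian determinant at $b^\rho$ is rational in $\rho$, and hence nonzero for all but finitely many $\rho$.

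Let $w=(w_{jk})$ be indexed by the $d$ vertices of $X$. Let $u_R$ be the unique bilinear form in the $x$- and $y$-variables of $R$ with $\mathbb E_{b^\rho}[u_Rx_jy_k]=w_{jk}$ for $x_j,y_k\in R$. Under $b_R^\rho$ the two strings are independent, and the conditional expectation of a spin given other spins is linear. Thus for $r\subset R$ the conditional expectation of $u_R$ given the variables of $r$ is $u_r$. It follows that $\{b_R^\rho u_R\}$ is a tangent direction to the beliefs. The derivative of $\Theta$ in this direction is

$$\sum_Rc_Ru_R=\sum_{j,k}(Qw)_{jk}\,x_jy_k,\qquad Q=\sum_Rc_R\,\Sigma_R^{-1}\otimes\Sigma_R'^{-1}. \tag{4}$$

Here $\Sigma_R,\Sigma'_R$ are the covariance matrices of the two strings within $R$, and their inverses are padded with zeros. The matrix $Q$ is symmetric and equals the identity at $\rho=0$.

Let $C$ be a component of $X$ containing a curve as in the hypothesis. It is planar, connected and not simply connected, so its Euler characteristic satisfies $\chi(C)\le0$. Take $w=\mathbf 1_C$. The cells of $C$ whose variables lie in $R$ form a disjoint union of, say, $m_R$ closed cells, each a product of two stretches. For a stretch, $\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1$ is $1$ or $2/(1+\rho)$. Therefore, as $\rho\to1$,
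$$w^{\mathsf T}Qw\to\sum_Rc_Rm_R=\sum_{\text{cells }\sigma\text{ of }C}(-1)^{\dim\sigma}=\chi(C)\le0,$$
where the first equality uses (1) and the fact that a closed cell has Euler characteristic 1.

By continuity, the least eigenvalue of $Q$ lies in $(0,1/d)$ on some open interval of $\rho$. Fix $\rho$ in this interval with nonzero Jacobian. Then $\operatorname{tr}Q^{-1}>d$, so the diagonal entry $\mu$ of $Q^{-1}$ at some vertex $(j,k)$ exceeds 1.

Now take the model $f_\rho e^{Jx_jy_k}$. It is a tree, so $Z=2^N\cosh J$. By (2) and the inverse function theorem, it has fixed points $b(J)$, smooth in $J$, with $b(0)=b^\rho$. Stationarity and (4) give
$$\frac{d}{dJ}\log Z_{\mathcal R,\rm GBP}=\mathbb E_{b(J)}x_jy_k=\mu J+O(J^2).$$
Hence $\log(Z_{\mathcal R,\rm GBP}/Z)=\frac12(\mu-1)J^2+O(J^3)$, which is positive for small $J>0$. ∎

### B. Motivating Example: Sliding Windows

We prove Theorem 3. A set of sites is local exactly when its horizontal coordinates differ by at most $k-1$ and its vertical coordinates by at most $l-1$. The sequences
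$$(1,l),\ (0,1),\ (1,0),\ (k,1),\ (2,l)$$
and
$$(1,1),\ (0,l),\ (1,l+1),\ (k,l),\ (2,1)$$
are therefore disjoint strings. Each endpoint of either string is local together with each consecutive pair of the other. So $X$ contains the boundary of $[0,4]^2$. It misses the center, because the pair $(1,0),(1,l+1)$ is not local. Lemma 5 applies.

On a large grid, place $\Omega(n^2)$ disjoint copies and multiply their beliefs. By (2) the product is a fixed point, and the ratios multiply. ∎

### C. Proof of Theorem 1: Sufficiency

The implication (a)⇒(b) is immediate.

**(c)⇒(d).** Label each edge of $G$ by its smaller endpoint. The *core* of a component with a cycle is what remains after repeatedly deleting leaves. Any connected subgraph containing all cycles of the component contains its core. In each tree component, choose a root. Take the following terms:

- each core, with $S$ the intersection of its nodes;
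- each root by itself, with $S=\emptyset$;
- each remaining node by itself, with $S$ the label of its edge toward the core or root.

Fix $r$. By (c), a component of $G_r$ with a cycle contains a whole core. It also contains the path from each of its nodes to that core. All terms arising from its nodes therefore have $r\subseteq S$ and do not own $r$.

The only other component is $T_r$. If it misses the cores, its node nearest the core or root gives the unique owner of $r$. If it meets a core, it does so in a subtree and does not contain the whole core. That core is then the unique owner.

**(d)⇒(a).** Condition (d) depends only on the shape, so we may take $\mathcal R'=\mathcal R$. We may also assume positive factors. Otherwise replace $f_a(x)$ by $\sum_yf_a(y)\delta^{|x-y|}$, where $|x-y|$ is Hamming distance and $0<\delta<1$. This function is positive, log-supermodular and at least $f_a$, and it tends to $f_a$ as $\delta\to0$.

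A *block* $(V,S,\mathcal L,h)$ consists of disjoint sets of variables $V$ and $S$, with $S$ a region or empty, a family $\mathcal L$ of regions inside $V\cup S$, and a function $h$ of the beliefs. Call $\theta$ *admissible* if it is a sum of functions on members of $\mathcal L$, each supermodular in $x_V$ for every fixed $x_S$. Write $\Lambda\theta(x_S)=\log\sum_{x_V}e^{\theta}$. The block is *sound* if

$$\mathbb E_b\theta+h(b)\le\mathbb E_b\Lambda\theta\quad\text{for all beliefs } b\text{ and all admissible }\theta. \tag{5}$$

Each term of the decomposition gives a block: $\mathcal L$ is its set of labels, and $V$ is their union minus $S$. These blocks have two properties.

- (P1) The sets $V$ partition the variables.
- (P2) Each region $r$ lies in a member of $\mathcal L$ for some block with $r\not\subseteq S$.

Property (P1) follows by applying ownership to the smallest region containing each variable.

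*Claim 6:* These blocks are sound.

*Proof:* Fix a value of $x_S$ with positive probability and condition the beliefs on it. Give each node its own copy of the variables in its label outside $S$. Put each summand of $\theta$ on a node, and on each edge put the indicator that the two copies agree on the edge label. This pairwise model has vector-valued variables. Its partition function is $e^{\Lambda\theta(x_S)}$, because the copies of each variable are connected.

As a binary model it is log-supermodular, and each of its covers is a cover of that binary model. By [4] and [5], $\log Z_{\rm B}\le\Lambda\theta(x_S)$.

On each edge, couple the two node beliefs so that they agree on the edge label and are conditionally independent given it. Their mutual information is the entropy of that label. So the Bethe entropy of these beliefs is the sum of the node entropies minus the sum of the edge entropies. Averaging over $x_S$ gives (5). ∎

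*Claim 7:* Let blocks $1,\dots,n$ be sound, with disjoint sets $V_i$. Put $S_0=S_n$, and suppose that each $S_{i-1}$ lies in a member of $\mathcal L_i$. Then $(V,K,\bigcup_i\mathcal L_i,\sum_ih_i)$ is a sound block, where $V=\bigcup_iV_i$ and $K=\bigcap_iS_i$.

*Proof:* Since $S_{i-1}\subseteq V_i\cup S_i$, a variable that lies in some but not all $S_i$ belongs to $V$. So the tuple is a block. Write an admissible $\theta$ as $\sum_i\theta_i$, with the summands of $\theta_i$ on members of $\mathcal L_i$.

Fix $x_K$. Given a function $g_0$ of $x_{S_0}$, define
$$g_i=\Lambda_i(\theta_i+g_{i-1}),\qquad i=1,\dots,n.$$
The map $e^{g_0}\mapsto e^{g_n}$ is linear and preserves log-supermodularity. Its matrix is strictly positive. Indeed, if the input is the indicator of a configuration $s$, then by induction the $i$th function is positive wherever $x$ agrees with $s$ on $S_0\cap\dots\cap S_i$.

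Normalized iterates of the constant function therefore converge to a positive log-supermodular Perron vector. Take it as $e^{g_0}$. Then $g_n=g_0+\log\lambda(x_K)$, where $\lambda$ is the Perron root. Do this for each $x_K$. With $\kappa_i=\theta_i+g_{i-1}-g_i$ we obtain
$$\theta=\log\lambda+\textstyle\sum_i\kappa_i.$$

Soundness of block $i$ gives $\mathbb E_b\kappa_i+h_i\le0$. Hence $\mathbb E_b\theta+\sum_ih_i\le\mathbb E_b\log\lambda$. For fixed $x_K$, Lemma 4 with $\psi_i=e^{\theta_i+g_{i-1}}$ gives $\sum_{x_V}\prod_ie^{\kappa_i}\ge1$. Thus $\log\lambda\le\Lambda\theta$, which proves (5). ∎

For each block $\alpha$ with $S_\alpha\ne\emptyset$, draw an arrow to a block supplied by (P2) for $r=S_\alpha$. No arrow is a loop. If the arrows contain a cycle, merge its blocks by Claim 7 and redraw the arrows. Merging preserves (P1) and (P2) and reduces the number of blocks. Eventually the arrows form a forest whose roots have $S=\emptyset$.

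Assign each $\log f_a$ to a block with a region containing its arguments, and let $\theta_\alpha$ be the sum assigned to $\alpha$. Starting at the leaves, define
$$\theta'_\alpha=\theta_\alpha+\sum_{\beta\to\alpha}\Lambda_\beta\theta'_\beta,\qquad\kappa_\alpha=\theta'_\alpha-\Lambda_\alpha\theta'_\alpha.$$
Each $\theta'_\alpha$ is supermodular, and $\log f=c+\sum_\alpha\kappa_\alpha$ for a constant $c$. Soundness gives $-F_{\mathcal R}(b)\le c$ for all $b$, and Lemma 4 gives $Z\ge e^c$. ∎

### D. Proof of Theorem 1: Necessity

Suppose that (c) fails. We show that (b) fails by constructing two strings whose contact diagram has a hole.

Let $U$ be the shortest initial segment of the insertion order whose skeleton $G[U]$ violates (c). Let $U^-$ be $U$ without its last region. Then $G[U^-]$ satisfies (c), and every region strictly containing a member of $U$ lies in $U^-$.

*Claim 8:* If $r\in U$ and $a,b\in T_r$ are local, then $a\vee b\in T_r$.

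*Proof:* We may assume $a,b\ne r$, so $a,b\in U^-$. Put $R=a\vee b$ and suppose $R\notin T_r$. Since $T_a,T_b\subseteq T_r$, the components of $R$ in $G_a$ and in $G_b$ both have cycles. They lie in the same component of $G[U^-]$. Both therefore contain its core and the unique path from $R$ to that core. All these nodes contain $a$ and $b$, and hence $R$. So $T_R$ has a cycle, a contradiction. ∎

Consider a non-backtracking walk $\omega_0,\omega_1,\dots$ in $G[U]$. A *run* of $r\in U$ is a maximal interval of indices on which $\omega_t\supseteq r$. It is *short* if its nodes lie in $T_r$. A short run traces a simple path, so it has at most $|\mathcal R|$ indices. Every step of the walk lies in a short run of its smaller endpoint.

*Claim 9:* Let $I,J,K$ be runs of $a,r,b$, with $J$ short. If $I$ and $K$ both meet $J$, and $a,r,b$ are local, then $I$ meets $K$.

*Proof:* Take $s\in I\cap J$ and $t\in J\cap K$, and put $a'=a\vee r$ and $b'=b\vee r$. If a node of $T_r$ contains $a'$, its component in $G_{a'}$ lies inside $T_r$. That component is a tree, so it equals $T_{a'}$. Applying this to $\omega_s$ gives $\omega_s\in T_{a'}\subseteq T_r$. Likewise $\omega_t\in T_{b'}\subseteq T_r$.

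By Claim 8, $R=a'\vee b'$ lies in $T_r$, and hence in $T_{a'}\cap T_{b'}$. The median of $\omega_s,\omega_t,R$ in the tree $T_r$ is $\omega_m$ for some $m$ between $s$ and $t$. The walk from $s$ to $m$ stays in $T_{a'}$, and the walk from $m$ to $t$ stays in $T_{b'}$. So $m\in I\cap K$. ∎

**Step 1: Two walks.** Since $G[U]$ violates (c), there are $S\in U$ and a component $W$ of $G_S$ such that $W$ contains a cycle $P$ but not every cycle of its component in $G[U]$.

There is then a non-backtracking walk that starts in $W$, leaves it, and ends on first returning. To find one, take a cycle not contained in $W$. If it meets $W$, use one of its arcs. Otherwise go to it by a shortest path, around it, and back.

Extend this walk at both ends by shortest paths in $W$ to $P$. We obtain a non-backtracking walk $\eta$, of length $\ell$, from $P$ to $P$. Its first and last edges are not in $P$, and it visits a node that does not contain $S$. Define
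$$\alpha=\eta\,P^{*}\,\eta^{-1},\qquad\beta=\eta^{-1}P^{*}\,\eta.$$
Here $P^*$ means $L$ steps around $P$ in a fixed direction from the current node, where $L$ is a large multiple of the length of $P$. Both walks are non-backtracking and have length $D=2\ell+L$.

**Step 2: Two strings.** In $\alpha$, choose a shortest sequence of runs $I_0,\dots,I_n$ such that consecutive runs meet, $I_0$ and $I_n$ are the first and last runs of $S$, and the others are short. Let $a_0=S,a_1,\dots,a_n=S$ be their regions.

By minimality, nonconsecutive runs are disjoint. The runs thus advance from left to right and cover $[0,D]$. Consecutive regions $a_j$ are local, and by Claim 9 no three consecutive ones are. In the same way obtain runs $J_0,\dots,J_{n'}$ of $\beta$, with regions $a'_0,\dots,a'_{n'}$.

Add a new variable $x_j$ to all regions containing $a_j$, and a new variable $y_k$ to all regions containing $a'_k$. The shape is unchanged, and the new variables form two disjoint strings. Let $X$ be their contact diagram.

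**Step 3: A closed curve in $X$.** Let $\phi(s)$ be the least $j$ with $s\in I_j$, except that $\phi(D)=n$. The chosen runs containing $s$ or $s+1$ are consecutive, and their regions lie in the larger of $\alpha_s,\alpha_{s+1}$. So there are at most two of them, and $\phi$ increases in steps of 0 or 1. Define $\phi'$ from $\beta$ in the same way.

Consider the octagon with vertices
$$(0,\ell),\ (0,\ell+L),\ (\ell,D),\ (\ell+L,D),\ (D,\ell+L),\ (D,\ell),\ (\ell+L,0),\ (\ell,0).$$
Map its lattice points $(s,t)$ to $(\phi(s),\phi'(t))$ and interpolate linearly. The resulting closed curve lies in $X$, for the following reasons.

- On the diagonal sides, $\alpha_s=\beta_t$. All regions involved in one step lie in the larger node of that step.
- On the other sides, one coordinate is at an end of its string, whose region is $S$. The other walk moves on $P$, all of whose nodes contain $S$.

By monotonicity of $\phi$ and $\phi'$, the curve winds once around every point of the open rectangle
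$$\Omega=\big(\phi(\ell),\phi(\ell+L)\big)\times\big(\phi'(\ell),\phi'(\ell+L)\big).$$

**Step 4: A point of $\Omega$ outside $X$.** Let $I_j$ contain $\lfloor D/2\rfloor$. The middle parts of $\alpha$ and $\beta$ agree up to a shift of fewer than $|\mathcal R|$ steps. So a translate $I$ of $I_j$ is a run of $a_j$ in $\beta$. Let $J_k$ be the last chosen run that meets $I$. For large $L$, the runs $I_j,I,J_k,J_{k+1}$ are all short and lie strictly between $\ell$ and $\ell+L$.

Since $J_{k+1}$ misses $I$, Claim 9 shows that $a_j,a'_k,a'_{k+1}$ are not local. Hence $(j,k+\frac12)\in\Omega\setminus X$. Thus $X$ has a hole, and Lemma 5 shows that (b) fails. ∎

### E. Proof of Theorem 2

We use the matching argument behind the convexity results of [9], [10], [12]. Give each region $|c_R|$ tokens with the sign of $c_R$. A negative token may be matched to a positive token of any region containing its own.

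For a set of negative tokens, apply the hypothesis to the upward closure of their regions. This gives Hall's condition, so all negative tokens can be matched.

Each positive token of a region $R$ now gives a one-node Bethe term with label $R$. Its set $S$ is the region of the matched token, or is empty if there is none. For each region $r$, the number of these terms with $r\subseteq R$ and $r\not\subseteq S$ equals $\sum_{R\supseteq r}c_R=1$. So the terms form a Bethe decomposition, and Theorem 1 applies. ∎

## V. Discussion

Theorem 1 says how far Ruozzi's bound extends on the strength of the region graph alone. The positive direction also covers alphabets that are finite distributive lattices, since these embed as sublattices of binary cubes and zero factor values are allowed.

For the 2×2 region graph of an $m\times n$ grid, the counting numbers of the plaquettes and their shared edges sum to $1-(m-2)(n-2)$. When $m,n\ge3$ and the grid is larger than 3×3, the hypothesis of Theorem 2 therefore fails, contrary to a remark in [1]. Condition (c) fails as well, because the cycles around different interior sites lie in one component of the skeleton. This does not contradict the bounds in [1], since our counterexample for that shape adds variables. It shows that such bounds must use more than the shape, such as homogeneity or the small number of variables in each region.

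The models in Theorem 3 are inhomogeneous and couple sites that are not nearest neighbors. We do not know whether larger windows always give a lower bound for nearest-neighbor ferromagnets on the planar grid.
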